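\documentclass[11pt,a4paper]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsthm,amsmath,amssymb,dsfont}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\Pr}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathds{1}}
\newcommand{\dd}{\mathrm d}
\newcommand{\HH}{\mathcal H}
\newcommand{\LL}{\mathcal L}
\newcommand{\He}{\mathrm{He}}
\newcommand{\bPhi}{\bar\Phi}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[]{Expected Euler characteristic method \\ in high and infinite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

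\begin{abstract}
The expected Euler characteristic (EEC) method is known to be exponentially accurate when a Gaussian field on a finite-dimensional manifold is fixed and the threshold tends to infinity.
We prove an error bound that does not depend on the dimension.
Consider a smooth centered Gaussian field of unit variance on a compact manifold whose boundary is empty or convex.
Suppose that its critical radius is at least $\theta\in(0,\pi/4]$ and that its expected maximum is at most $m$, where $m\ge\sin\theta$.
For every threshold $u$ above a universal multiple of $m/\sin^2\theta$, the relative error is at most $\exp\{-\frac12(1-C\varepsilon)u^2\tan^2\theta\}$, where $\varepsilon=\sqrt{m/u}/\sin\theta$ and $C$ is universal.
The leading exponent and the order of the threshold are optimal.
We then extend the Gaussian kinematic formula, now an infinite series, and the error bound to continuous fields on infinite-dimensional compact sets exhausted by such manifolds.
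As applications, we obtain tail formulas with exponentially small relative error for a class of stationary fields on convex sets in Hilbert space, and for cone-constrained largest eigenvalues of an infinite GOE matrix.
\end{abstract}

\maketitle

\section{Introduction}

Let $\HH$ be a separable real Hilbert space with unit sphere $S(\HH)$.
Let $f$ be the isonormal process on $\HH$, that is, the centered Gaussian process with $\E[f(x)f(y)]=\langle x,y\rangle$.
A continuous centered Gaussian field of unit variance on a compact metric space can be represented as the restriction of $f$ to a compact set $M\subset S(\HH)$.
We write
\[
 M_u=\{t\in M\mid f(t)>u\},\qquad P(u)=\Pr\Bigl(\max_{t\in M}f(t)>u\Bigr).
\]
The expected Euler characteristic (EEC) method replaces $P(u)$ by $\E[\chi(M_u)]$.

When $M$ is a finite-dimensional manifold, the method rests on two theorems.
The first is the Gaussian kinematic formula (\cite{Adl81},\cite{TK02},\cite{TA03},\cite{AT07}),
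\begin{equation}
\label{gkf}
 \E[\chi(M_u)]=\sum_{j=0}^{\dim M}\LL_j(M)\rho_j(u),\qquad
 \rho_j(u)=(2\pi)^{-j/2}\int_u^\infty\He_j(\lambda)\phi(\lambda)\,\dd\lambda.
\end{equation}
Here $\phi$ is the standard normal density, $\He_j$ are its monic orthogonal polynomials, and $\LL_j(M)$ are the Lipschitz--Killing curvatures.
The second is the theorem of Taylor, Takemura and Adler \cite{TTA05}, which followed \cite{Sun93}, \cite{Pit96} and \cite{TK02}.
For a closed manifold with critical radius $\theta$, it gives
\begin{equation}
\label{tta}
 \Bigl|\frac{\E[\chi(M_u)]}{P(u)}-1\Bigr|\le\exp\Bigl\{-\frac{1-o(1)}2\,u^2\tan^2\theta\Bigr\}\qquad(u\to\infty).
\end{equation}

In (\ref{tta}) the manifold is fixed, and nothing is said about how large $u$ has to be.
This matters in multivariate analysis, where the dimension of $M$ grows with the number of variables.
Kuriki \cite{Kur23} computed the limit of the EEC formula for the largest eigenvalue of the classical random matrices as their size grows, and found that it remains accurate in the tail of the Tracy--Widom law.
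He noted that the general theory does not cover this limit, and posed the development of the EEC method in infinite dimensions as a problem.

The purpose of this paper is to establish both (\ref{gkf}) and (\ref{tta}) without a restriction on the dimension.
We assume that the boundary of $M$, if there is one, is convex in the metric induced by the field.
Let $\theta\in(0,\pi/4]$ be a lower bound for the critical radius, and let $m\ge\sin\theta$ be an upper bound for $\E[\max_Mf]$.
Theorem \ref{thm:finite} states that (\ref{tta}) holds for all $u$ above a universal multiple of $m/\sin^2\theta$, with $o(1)$ replaced by $C\sqrt{m/u}/\sin\theta$.
Neither the dimension, nor the volume, nor any higher derivative of the field appears.
Theorem \ref{thm:infinite} treats continuous fields on compact sets that are closures of increasing unions of such manifolds.
Their excursion sets have finite homology, (\ref{gkf}) holds as a convergent infinite series at every level, and the same error bound is valid.

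For example, let $X$ be the centered Gaussian field indexed by all probability distributions on $[0,1]$ with covariance $\exp(-W_2^2/2)$, where $W_2$ is the Wasserstein distance.
We obtain
\begin{equation}
\label{wasserstein}
 \Pr(\max X>u)=\Bigl(1+O\bigl(e^{-u^2/4+Cu^{3/2}}\bigr)\Bigr)\sum_{j=0}^\infty\frac{\pi^{j/2}}{j!\,\Gamma(1+j/2)}\,\rho_j(u).
\end{equation}

Several earlier works are close to ours.
Non-asymptotic upper bounds for $P(u)$ in finite dimensions were obtained by counting critical points in \cite{AW08}, and recently for symmetric Gaussian tensors in \cite{ADD26}.
Intrinsic volumes of infinite-dimensional convex sets were introduced by Sudakov \cite{Sud76} and Chevet \cite{Che76}.
Tsirelson \cite{Tsi85} and Vitale \cite{Vit01} developed their relation to the linear Gaussian field on such a set.
Our index sets are curved, and need not be contractible.
The kinematic formula of \cite{TV13} has an infinite-dimensional target space but a finite-dimensional index set.
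For general bounded Gaussian processes, Lifshits \cite{Lif94} expressed the tail asymptotically through the Laplace transform of the supremum, which is itself usually unknown.

The proof compares two thresholds $v<u$, an idea familiar from persistent homology \cite{CEH07}.
If $M_u$ has more homology than a point, then either there is a saddle above $v$, or $M_u$ meets two components of $M_v$.
The second event involves only distances of order $\sin\theta$ or more, up to a small factor, and Gaussian concentration controls it.
The number of saddles is controlled by the volumes of the faces of $M$.
These volumes are in turn bounded by the EEC formula itself, and the resulting inequality closes without reference to the dimension.

Section \ref{sec:ec} introduces the class of manifolds and the counting formulas.
The two main theorems and their optimality are stated in Section \ref{sec:main}.
Section \ref{sec:classical} applies them to stationary fields and random matrices.
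The proofs are collected in Section \ref{sec:proofs}.
Throughout, $C$ denotes a universal constant, $C_1$ denotes a constant depending only on $m$ and $\theta$, and $\bPhi(u)=\int_u^\infty\phi$.

\section{Euler characteristics for fields on manifolds with convex boundary}
\label{sec:ec}

\subsection{Index sets and critical points}

Let $\widetilde M$ be a finite-dimensional $C^\infty$ submanifold of $S(\HH)$.
The field $f$ has a smooth version on $\widetilde M$.
We call a nonempty compact set $M\subset\widetilde M$ a manifold with corners if each of its points lies in a chart of $\widetilde M$ in which $M$ coincides with a full-dimensional convex polytope.
Let $T_t\subset\HH$ be the tangent cone of $M$ at $t$, and let $E_t$ be its linear span.
The points lying in open $j$-dimensional faces form the stratum $\partial_jM$.
For $t\in\partial_jM$, let $\mathrm{II}_t$ be the second fundamental form of $\partial_jM$ in $S(\HH)$.

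\begin{definition}
\label{def:admissible}
Let $0<\theta\le\pi/4$.
A manifold with corners $M$ is $\theta$-admissible if the following conditions hold.

{\rm (i)} The critical radius is at least $\theta$, that is,
\begin{equation}
\label{critical}
 \dist\bigl(s-\langle s,t\rangle t,\,T_t\bigr)\le(1-\langle s,t\rangle)\cot\theta\qquad(s,t\in M).
\end{equation}

{\rm (ii)} The boundary is convex, that is, the projection of $\mathrm{II}_t(e,e)$ onto $E_t$ belongs to $T_t$ for every $t\in M$ and every $e$ tangent to the stratum at $t$.
\end{definition}

Condition (i) is the usual expression for the critical radius \cite{TK02}.
Condition (ii) holds for all closed manifolds, and whenever the strata are totally geodesic in $\widetilde M$.
For a smooth boundary it is convexity in the Riemannian sense.

A point $t\in M$ is called critical if the derivative of $f$ at $t$ is nonpositive on $T_t$.
Its index is the number of positive eigenvalues of the Hessian of $f$ along its stratum.
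Let $N_k(J)$ be the number of critical points of index $k$ with $f(t)\in J$, and put
\[
 N(J)=\sum_{k\ge0}N_k(J),\qquad S(u)=\sum_{k\ge1}N_k((u,\infty)).
\]
We use singular homology with rational coefficients, and denote the Betti numbers by $b_k$.

\begin{lemma}[Morse theory \cite{GM88}, {\cite[Chapter 9]{AT07}}]
\label{lem:morse}
Let $M$ be a manifold with corners.
With probability one, $N(\R)<\infty$, and for all $v<u\le\infty$,
\[
 \dim H_k(M_v,M_u)\le N_k((v,u]),\qquad \chi(M_v)=\sum_k(-1)^kN_k((v,\infty)).
\]
\end{lemma}

The lemma requires $f$ to be a stratified Morse function.
This holds almost surely by \cite[Propositions 6.5 and 6.11]{AW09}, because the gradient is smooth and is a nondegenerate Gaussian vector at each point.

\subsection{Expected numbers of critical points}
\label{subsec:kr}

Let $M$ be $\theta$-admissible, and let $t\in\partial_jM$.
Conditionally on the vanishing of the gradient along $\partial_jM$ at $t$, the field has the form
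\begin{equation}
\label{conditional}
 x\mapsto\langle\lambda t+\nu,x\rangle+f(\Pi_tx).
\end{equation}
Here $\lambda$ is standard normal, $\nu$ is a standard normal vector in the orthogonal complement of the tangent space of $\partial_jM$ within $E_t$, and $\Pi_t$ is the projection onto $(\R t\oplus E_t)^\perp$.
These three components are independent.
The point $t$ is critical if and only if $\nu$ belongs to the polar cone $T_t^\circ$.
The negative of the Hessian is $\lambda I_j+A-G$, where
\[
 A(e,e)=-\langle\nu,\mathrm{II}_t(e,e)\rangle,\qquad G(e,e)=f(\Pi_t\mathrm{II}_t(e,e)).
\]
By (ii), $A$ is positive semidefinite when $\nu\in T_t^\circ$.
Letting $s\to t$ along the stratum in (\ref{critical}) gives
\begin{equation}
\label{varG}
 \E[G(e,e)^2]\le\cot^2\theta\qquad(\Vert e\Vert=1).
\end{equation}

Choose measurably an orthonormal eigenbasis of $A$, with eigenvalues $a_1,\ldots,a_j$.
On the set of triples $z=(t,\nu,I)$ with $I\subset\{1,\ldots,j\}$, define the finite positive measure
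\[
 \mu(\dd z)=(2\pi)^{-j/2}\prod_{i\notin I}a_i\;\1(\nu\in T_t^\circ)\,\gamma(\dd\nu)\,\mathrm{vol}_j(\dd t),
\]
where $\gamma$ is the law of $\nu$ and all strata are included.
Let $k=k(z)=|I|$, let $G_z$ be the principal submatrix of $G$ indexed by $I$, and let $f_{z,\lambda}$ be the field (\ref{conditional}).
An empty matrix has determinant one and norm zero, and is regarded as positive definite.
Put
\[
 F(x)=\int x^{k}\mu(\dd z),\qquad
 U(x)=\int\E\bigl[(3\Vert G_z\Vert)^k\,\1(\Vert G_z\Vert\ge x)\bigr]\mu(\dd z).
\]
Then $F$ is a polynomial with nonnegative coefficients, and $U$ is nonincreasing.

\begin{lemma}
\label{lem:kr}
For all $u\in\R$,
\begin{equation}
\label{kr0}
 \E[\chi(M_u)]=\int_u^\infty p(\lambda)\phi(\lambda)\,\dd\lambda,\qquad p(\lambda)=\int\E[\det(\lambda I_k-G_z)]\,\mu(\dd z).
\end{equation}
For $u>0$, an interval $J$, and a measurable functional $0\le w\le1$ of the process $f$,
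\begin{align}
 \E[S(u)]&\le\bPhi(u)U(u),\label{kr1}\\
 \E[\chi(M_u)w(f)]&\ge\int\!\!\int_u^\infty(\lambda/2)^k\,\E[w(f_{z,\lambda})]\phi(\lambda)\,\dd\lambda\,\mu(\dd z)-2\bPhi(u)U(u/2),\label{kr2}\\
 \E[N(J)w(f)]&\le\int\!\!\int_J\E\bigl[(|\lambda|+\Vert G_z\Vert)^kw(f_{z,\lambda})\bigr]\phi(\lambda)\,\dd\lambda\,\mu(\dd z).\label{kr3}
\end{align}
\end{lemma}

Formula (\ref{gkf}) is (\ref{kr0}) combined with the expansion $p=\sum_j(2\pi)^{-j/2}\LL_j(M)\He_j$.
In our proofs this expansion serves as the definition of $\LL_j(M)$.

\section{Expected Euler characteristic in arbitrary dimension}
\label{sec:main}

We measure how far the homology of the excursion set is from that of a point by
\[
 b(u)=\sum_{k\ge0}b_k(M_u)-\1(M_u\ne\emptyset).
\]
Note that $|\chi(M_u)-\1(M_u\ne\emptyset)|\le b(u)$ and $P(u)\ge\bPhi(u)$.

\subsection{Finite-dimensional case}

\begin{theorem}
\label{thm:finite}
There is a universal constant $C$ with the following property.
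Let $M$ be $\theta$-admissible, and let $m\ge\max\{\E[\max_Mf],\sin\theta\}$.
If $u>0$ satisfies
\[
 \varepsilon:=\frac1{\sin\theta}\sqrt{\frac mu}\le\frac1C,
\]
then
\begin{equation}
\label{main}
 \Bigl|\frac{\E[\chi(M_u)]}{P(u)}-1\Bigr|\le\frac{\E[b(u)]}{\bPhi(u)}\le\exp\Bigl\{-\frac{1-C\varepsilon}2\,u^2\tan^2\theta\Bigr\}.
\end{equation}
\end{theorem}

The middle term of (\ref{main}) shows that the accuracy does not come from cancellation among the Betti numbers.

\subsection{Infinite-dimensional case}

\begin{theorem}
\label{thm:infinite}
Let $M^{(1)}\subset M^{(2)}\subset\cdots$ be $\theta$-admissible, and let $M$ be the closure of their union.
Suppose that $M$ is compact and that $f$ has a continuous version on $M$.
Let $m\ge\max\{\E[\max_Mf],\sin\theta\}$.

{\rm (i)} The limits $\LL_j(M)=\lim_n\LL_j(M^{(n)})$ exist and do not depend on the sequence.
They satisfy $|\LL_j(M)|\le C_1(Cm/j)^j$ for $j\ge1$.

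{\rm (ii)} For every $u\in\R$, $\sum_kb_k(M_u)$ is integrable, and
\begin{equation}
\label{gkf-inf}
 \E[\chi(M_u)]=\sum_{j=0}^\infty\LL_j(M)\rho_j(u).
\end{equation}
The series converges absolutely and uniformly in $u$.

{\rm (iii)} The bound (\ref{main}) holds for $M$, with the same constant and the same range of $u$.
\end{theorem}

\subsection{Optimality}

The exponent, the order $m/\sin^2\theta$ of the threshold, and the presence of a condition on the boundary are all necessary.

\begin{proposition}
\label{prop:sharp}
{\rm (i)} For each $\theta\in(0,\pi/4]$, there is a $\theta$-admissible set whose relative error is $\exp\{-\frac12(1+o(1))u^2\tan^2\theta\}$ as $u\to\infty$.

{\rm (ii)} Let $0<\theta<\pi/4$ and $1<c<1/(2\sin^2\theta)$.
There is a sequence of $\theta$-admissible sets such that, at $u=c\,\E[\max_Mf]$, we have $u\to\infty$, $P(u)\to0$ and $\E[\chi(M_u)]/P(u)\to\infty$.

{\rm (iii)} There is a sequence of manifolds with corners that satisfy (\ref{critical}) with a fixed $\theta>0$ and have bounded $\E[\max_Mf]$, such that $\E[b_0(M_u)]\to\infty$ for every fixed $u>0$.
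\end{proposition}

\section{Expected Euler characteristic for classical random fields}
\label{sec:classical}

A compact subset $K$ of a Hilbert space is called a GC set if the isonormal process of that space has a continuous version on $K$.
The expected maximum of that process over $K$ is denoted by $\ell(K)$.

\subsection{Stationary fields on convex sets}

Let $X$ be a centered stationary Gaussian field on a separable Hilbert space, with covariance $\kappa(x-y)$ and $\kappa(0)=1$.
Assume that $\kappa$ is $C^\infty$ on each finite-dimensional subspace.
Assume also that there is a constant $\lambda_4\ge2$ such that, for every unit vector $e$, the function $\kappa_e(r)=\kappa(re)$ satisfies
\begin{equation}
\label{kappa}
 \kappa_e''(0)=-1,\qquad\kappa_e^{(4)}(0)\le\lambda_4,\qquad\kappa_e'(r)\le0\quad(r\ge0).
\end{equation}
For example, $\kappa(x)=e^{-\Vert x\Vert^2/2}$ satisfies these conditions with $\lambda_4=3$.
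The intrinsic volume $V_j(K)$ of a convex set is the supremum of $V_j$ over the polytopes contained in $K$.

\begin{corollary}
\label{cor:stationary}
Let $X$ be as above, and let $K$ be a convex GC set.
Then $X$ has a continuous version on $K$, and for all $u$,
\[
 \E[\chi(\{x\in K\mid X(x)>u\})]=\sum_{j=0}^\infty V_j(K)\rho_j(u).
\]
The bound (\ref{main}) holds with $\sin^2\theta=1/\lambda_4$ and $m=\max\{\ell(K),\sin\theta\}$.
In particular,
\begin{equation}
\label{pickands}
 \Pr\Bigl(\max_KX>u\Bigr)\sim\bPhi(u)\sum_{j=0}^\infty V_j(K)\Bigl(\frac u{\sqrt{2\pi}}\Bigr)^j\qquad(u\to\infty).
\end{equation}
\end{corollary}

For the box $K=\prod_i[0,a_i]$ with $\sum_ia_i<\infty$, the series in (\ref{pickands}) equals $\prod_i(1+a_iu/\sqrt{2\pi})$.
Quantile functions identify the distributions on $[0,1]$, under $W_2$, with the closed convex hull of the indicators $\1_{[s,1]}$ in $L^2[0,1]$.
This is a GC set because Brownian motion is continuous.
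Its intrinsic volumes are $\pi^{j/2}/(j!\,\Gamma(1+j/2))$ by \cite{GV01}, which gives (\ref{wasserstein}).

\subsection{Infinite GOE matrix}

Let $W=(w_{ij})_{i,j\ge1}$ be symmetric, with independent entries $w_{ii}\sim\textsf{N}(0,1)$ and $w_{ij}\sim\textsf{N}(0,1/2)$ for $i<j$.
For each $h\in\ell^2$, the form $h^\top Wh$ is defined as an $L^2$ limit.
The EEC formula for the largest eigenvalue of the leading $n\times n$ submatrix is (\cite{KT08},\cite{Kur23})
\[
 \mathcal E_n(u)=\frac1{\sqrt2\,\Gamma(n/2)}\int_u^\infty\bar H_{n-1}(\lambda)e^{-\lambda^2/2}\,\dd\lambda,
\]
where $\bar H_n$ is the monic Hermite polynomial for the weight $e^{-x^2}$.
For a polyhedral cone $D$, the conic intrinsic volume $v_n(D)$ is the sum, over its $n$-dimensional faces, of the products of the normalized internal and external angles.

\begin{corollary}
\label{cor:goe}
Let $D\ne\{0\}$ be a closed convex cone in $\ell^2$ with $\langle h,h'\rangle\ge0$ for all $h,h'\in D$.
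Suppose that $K=D\cap S(\ell^2)$ is a GC set.
Then $h^\top Wh$ has a continuous version on $K$.
For increasing polyhedral cones $D_l$ with dense union in $D$, the limits $v_n(D)=\lim_lv_n(D_l)$ exist, and
\[
 \E[\chi(\{h\in K\mid h^\top Wh>u\})]=2\sum_{n=1}^\infty v_n(D)\,\mathcal E_n(u).
\]
This series approximates $\Pr(\max_Kh^\top Wh>u)$ as in (\ref{main}), with $\theta=\pi/4$ and $m=\max\{\sqrt2\,\ell(K),1\}$.
\end{corollary}

\begin{remark}
{\rm (i)} The critical radius of a Gaussian multilinear form of degree $k\ge2$ satisfies $\cot^2\theta=2(k-1)/k<2$ \cite{KT01}.
Hence the EEC formula for its maximum has relative error at most $e^{-u^2/5}$ above a universal multiple of the expected maximum, for all degrees and all sizes.

{\rm (ii)} For the unconstrained $n\times n$ GOE matrix, Theorem \ref{thm:finite} covers $u\ge C\sqrt n$.
It does not reach the Tracy--Widom window, where \cite{Kur23} uses exact formulas.
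By Proposition \ref{prop:sharp} (ii), no theorem for all $\theta$-admissible sets can reach down to the expected maximum when $\theta<\pi/4$.
The GOE matrix has $\theta=\pi/4$, the value at which this obstruction disappears.
\end{remark}

\section{Proofs}
\label{sec:proofs}

\subsection{Proof of Lemma \ref{lem:kr}}

We apply the Kac--Rice formula with weights \cite[Theorem 6.4]{AW09} on each stratum.
It is an identity between measures, and hence extends to measurable weights.
A critical point is counted with the factor $|\det(A+Y)|$, where $Y=\lambda I_j-G$, and the sign of this determinant is $(-1)^{\mathrm{index}}$.
In the eigenbasis of $A$,
\[
 \det(A+Y)=\sum_I\prod_{i\notin I}a_i\,\det Y_I.
\]
This proves (\ref{kr0}) and (\ref{kr3}).
It also proves (\ref{kr2}), because for $\lambda>0$,
\[
 \det(\lambda I_k-G_z)\ge(\lambda/2)^k-2(3\Vert G_z\Vert)^k\,\1(\Vert G_z\Vert\ge\lambda/2).
\]

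Define $g(Y)=0$ if $Y$ is positive definite, and $g(Y)=|\det Y|$ otherwise.
Points of positive index are counted with the factor $g(A+Y)$.
Let $Y'$ be obtained by deleting the first row and column of $Y$.
For $a\ge0$,
\[
 g(Y+\diag(a,0,\ldots,0))\le g(Y)+a\,g(Y').
\]
If $Y'$ is not positive definite, this is the triangle inequality.
If $Y'$ is positive definite, the left-hand side is the negative part of $\det Y+a\det Y'$, which is nonincreasing in $a$.
Iteration gives $g(A+Y)\le\sum_I\prod_{i\notin I}a_i\,g(Y_I)$.
Since $g(\lambda I_k-G_z)\le(2\Vert G_z\Vert)^k\1(\Vert G_z\Vert\ge\lambda)$, we obtain (\ref{kr1}).
\qed

\subsection{Gaussian inequalities and nearest points}

We use three standard inequalities.
First, suppose that a centered Gaussian process has variances at most $s^2$ and expected supremum at most $a$.
Then
\begin{equation}
\label{borell}
 \Pr(\sup>x)\le\bPhi((x-a)/s)\qquad(x\ge a).
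\end{equation}
This is Borell's inequality \cite[Chapter 3]{LT91}, combined with the fact that the median of the supremum is at most its mean \cite{Kwa94}.
Second, by Sudakov's inequality \cite[Theorem 3.18]{LT91}, an $r$-separated subset of $M$ has at most $\exp(Cm^2/r^2)$ points.
Third, since $\bPhi(x)/\phi(x)$ decreases and $x\bPhi(x)/\phi(x)$ increases on $(0,\infty)$,
\begin{equation}
\label{mills}
 \bPhi(x)\le2\bPhi(u)e^{(u^2-x^2)/2}\qquad(x\ge u/2>0).
\end{equation}
The Karhunen--Lo\`eve expansion of $f$ converges uniformly on $M$, so we may treat each sample path as a linear function on the span of $M$.

Put $\tau=\sin\theta$ and $\sigma=\cot\theta$.
Then $\tau^2\le\sigma^{-2}\le2\tau^2$.
Because $T_t\perp t$ and $1-\langle s,t\rangle=\Vert s-t\Vert^2/2$, condition (\ref{critical}) is equivalent to Federer's condition \cite{Fed59},
\begin{equation}
\label{federer}
 \dist(s-t,T_t)\le\Vert s-t\Vert^2/(2\tau).
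\end{equation}
If $q$ is a nearest point of $M$ to $x\in\HH$, then $x-q\in T_q^\circ$.
Therefore
\begin{equation}
\label{normal}
 \langle x-q,s-q\rangle\le\Vert x-q\Vert\,\Vert s-q\Vert^2/(2\tau)\qquad(s\in M).
\end{equation}
It follows that $\Vert x-s\Vert^2\ge\Vert x-q\Vert^2+(1-\Vert x-q\Vert/\tau)\Vert s-q\Vert^2$.
Thus the nearest point $\pi(x)$ is unique when $\dist(x,M)<\tau$, and it is continuous there by compactness.

\begin{lemma}
\label{lem:chord}
Let $s,t\in M$, $0\le a\le1$ and $x=(1-a)t+as$.
Let $q$ be a nearest point of $M$ to $x$, and put $y=x-q$ and $c=-\langle y,q\rangle$.
Then
\[
 c=\frac{\Vert y\Vert^2+a(1-a)\Vert s-t\Vert^2}2,\qquad\Vert y\Vert\le\frac c\tau\le\frac{\Vert s-t\Vert^2}{4\tau}.
\]
\end{lemma}

\begin{proof}
We have $2c=2-2\langle x,q\rangle=(1-a)\Vert t-q\Vert^2+a\Vert s-q\Vert^2$, which gives the identity.
Averaging (\ref{normal}) over $t$ and $s$ gives $\Vert y\Vert^2\le\Vert y\Vert c/\tau$.
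The last inequality follows from $\Vert y\Vert\le\Vert s-t\Vert/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:finite}}
\label{subsec:finite}

Let $\varepsilon_0$ be a sufficiently small universal constant, and put $u_0=m/(\varepsilon_0\tau)^2$.
Let $u\ge u_0$, so that $\varepsilon\le\varepsilon_0$.
Define
\[
 \Lambda=\tau^2u^2,\qquad\delta=3\varepsilon\tau^2u,\qquad v=u-\delta.
\]
We have $m=\varepsilon^2\tau^2u$ and $mu=\varepsilon^2\Lambda$.
Since $m\ge\tau$, we also have $\Lambda\ge\varepsilon^{-4}$.
We write $\Delta$ for an expression of the form $\exp\{-(1-C\varepsilon)u^2/(2\sigma^2)\}$.
Universal factors, and factors $e^{C\varepsilon\Lambda}$, can be absorbed into $\Delta$.

Let $R$ be the number of components of $M_v$ that meet $M_u$.
The exact sequence $H_1(M_v,M_u)\to H_0(M_u)\to H_0(M_v)$ and Lemma \ref{lem:morse} give $b_0(M_u)\le R+N_1((v,u])$.
The same lemma gives $b_k(M_u)\le N_k((u,\infty))$.
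Hence
\begin{equation}
\label{split}
 b(u)\le(R-1)_++S(v).
\end{equation}

\begin{lemma}
\label{lem:components}
$\E[(R-1)_+]\le\bPhi(u)\Delta$.
\end{lemma}

\begin{proof}
For $i\ge0$, let $r_i=2^{-i}\sqrt\varepsilon\,\tau$.
Let $B_i$ be the event that two points of $M_u$ at distance at most $r_i$ lie in different components of $M_v$.

(I) Nearby components.
On $B_i$, the image under $\pi$ of the segment joining the two points leaves $M_v$.
Thus, in the notation of Lemma \ref{lem:chord}, some point of this segment satisfies $f(x)>u$ and $f(y)>\delta$.

For every point of every segment of length at most $r_i$ with endpoints in $M$,
\[
 \Vert y\Vert\le d_i:=4^{-i-1}\varepsilon\tau,\qquad\langle x,y\rangle=\Vert y\Vert^2-c\le\Vert y\Vert(\Vert y\Vert-\tau)\le0.
\]
For $\beta>0$, the vectors $x+\beta y=(1+\beta)x-\beta q$ therefore have squared norm at most $1+\beta^2d_i^2$.
The expected supremum of $f$ over all of them is at most $(1+2\beta)m$.
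On $B_i$, this supremum exceeds $u+\beta\delta$.
We apply (\ref{borell}) with $\beta=(\delta-2m)/((u-m)d_i^2)$, and then (\ref{mills}).
Since $\delta-2m\ge\varepsilon\tau^2u$,
\begin{equation}
\label{Bi}
 \Pr(B_i)\le\bPhi\Bigl(\sqrt{(u-m)^2+(\delta-2m)^2/d_i^2}\Bigr)\le2\bPhi(u)\exp(\varepsilon^2\Lambda-8\cdot16^i\Lambda).
\end{equation}

(II) Distant components.
Suppose that $R\ge2$ and that $B_0$ does not occur.
Let $s$ maximize $f$ on $M$.
Let $t$ maximize $f$ on another component of $M_v$ that meets $M_u$.
Then $f(s)\ge f(t)>u$ and $\Vert s-t\Vert>r_0$.
Moreover, $f\le f(t)$ at all points of $M$ within distance $r_0$ of $t$.

Apply Lemma \ref{lem:chord} with $a=r_0/(2\Vert s-t\Vert)<1/2$.
We get $\Vert q-t\Vert\le2\Vert x-t\Vert=r_0$ and $c\ge r_0^2/8$.
In particular, $f(y)=f(x)-f(q)\ge0$.
Consequently,
\[
 f(t+\tau^2y/c)>u.
\]

Now consider the vectors $t+\tau^2y/c$ constructed in this way from all pairs with $\Vert s-t\Vert>r_0$.
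By (\ref{normal}), $\langle t,y\rangle=-c+\langle t-q,y\rangle\le-c(1-\varepsilon/2)$.
Hence
\[
 \Vert t+\tau^2y/c\Vert^2\le1-2\tau^2(1-\varepsilon/2)+\tau^2=1-(1-\varepsilon)\tau^2.
\]
Since $f(y)\le\max_Mf-\min_Mf$, the expected supremum of $f$ over these vectors is at most $m+16m/\varepsilon\le17\varepsilon\tau^2u$.
Furthermore,
\[
 \frac{(1-17\varepsilon\tau^2)^2}{1-(1-\varepsilon)\tau^2}-1\ge\frac{(1-35\varepsilon)\tau^2}{(1+\varepsilon)\cos^2\theta}\ge\frac{1-36\varepsilon}{\sigma^2}.
\]
By (\ref{borell}) and (\ref{mills}), $\Pr(\{R\ge2\}\setminus B_0)\le\bPhi(u)\Delta$.

(III) Summation.
Outside $B_i$, Sudakov's inequality gives
\[
 R\le n_i:=\exp(Cm^2/r_i^2)=\exp(C4^i\varepsilon^3\Lambda).
\]
The events $B_i$ decrease to a null set.
Thus
\[
 \E[(R-1)_+]\le n_0\Pr(\{R\ge2\}\setminus B_0)+\sum_{i\ge0}n_{i+1}\Pr(B_i).
\]
By (\ref{Bi}), the last sum is at most $\bPhi(u)e^{-7\Lambda}$.
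Since $u^2/(2\sigma^2)\le\Lambda$, the lemma follows.
\end{proof}

It remains to bound the number of saddles.
Define
\[
 Q=\sup_{x\ge u_0/2}F(x)e^{-2mx}.
\]
This is finite because $F$ is a polynomial.
We first bound $\E[S(v)]$ in terms of $Q$, and then prove $Q\le6$.

The unit sphere of $\R^k$ has an $\varepsilon$-net with at most $(3/\varepsilon)^k$ points.
The maximum of $|G_z(e,e)|$ over this net is at least $(1-2\varepsilon)\Vert G_z\Vert$.
By (\ref{varG}),
\begin{equation}
\label{net}
 \Pr(\Vert G_z\Vert\ge x)\le(3/\varepsilon)^k\exp\Bigl\{-\frac{(1-2\varepsilon)^2x^2}{2\sigma^2}\Bigr\}\qquad(x>0).
\end{equation}
Let $u/2\le x\le u$.
Decomposing according to $2^ix\le\Vert G_z\Vert<2^{i+1}x$, we obtain
\begin{align*}
 U(x)&\le\sum_{i\ge0}F(18\cdot2^ix/\varepsilon)\exp\Bigl\{-\frac{(1-2\varepsilon)^24^ix^2}{2\sigma^2}\Bigr\}\\
 &\le Q\sum_{i\ge0}\exp\Bigl\{2^i\Bigl(36\varepsilon\Lambda-\frac{(1-2\varepsilon)^2x^2}{2\sigma^2}\Bigr)\Bigr\}.
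\end{align*}
The expression in the inner parentheses is at most $-\Lambda/9$, so the sum is at most twice its first term.
Taking $x=u/2$ and $x=v$, and using (\ref{kr1}) and (\ref{mills}), we get
\begin{equation}
\label{Ubound}
 U(u/2)\le2Qe^{-\Lambda/9},\qquad\E[S(v)]\le2\bPhi(u)e^{u\delta}U(v)\le Q\bPhi(u)\Delta.
\end{equation}
With (\ref{split}) and Lemma \ref{lem:components}, this gives
\begin{equation}
\label{withQ}
 \E[b(u)]\le(1+Q)\bPhi(u)\Delta.
\end{equation}

Now use (\ref{kr2}) with $w=1$.
Since $P(u)\le\bPhi(u-m)\le2\bPhi(u)e^{mu}$,
\[
 F(u/2)-2U(u/2)\le\frac{\E[\chi(M_u)]}{\bPhi(u)}\le\frac{P(u)+\E[b(u)]}{\bPhi(u)}\le2e^{mu}+(1+Q)\Delta.
\]
If $\varepsilon_0$ is small enough, then $4e^{-\Lambda/9}+\Delta\le1/2$ for all $u\ge u_0$.
Therefore
\[
 F(u/2)\le3e^{mu}+Q/2\qquad(u\ge u_0).
\]
Multiplying by $e^{-mu}$ and taking the supremum yields $Q\le3+Q/2$.
Thus $Q\le6$, and (\ref{withQ}) proves the theorem.
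\qed

\smallskip
We record a consequence of $Q\le6$.
For $x\ge0$, separating the cases $\Vert G_z\Vert<x+u_0$ and $\Vert G_z\Vert\ge x+u_0$ gives
\begin{equation}
\label{type}
 \int(3/2)^k\,\E\bigl[(x+\Vert G_z\Vert)^k\bigr]\mu(\dd z)\le F(3x+3u_0)+U(u_0)\le C_1e^{6mx}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:infinite}}

Objects associated with $M^{(n)}$ carry the superscript $(n)$.
The estimates of Section \ref{subsec:finite} hold uniformly in $n$.
In particular, (\ref{kr3}) and (\ref{type}) give
\begin{equation}
\label{count}
 \E[N^{(n)}(J)]\le C_1\min\{1,|J|\}.
\end{equation}
Let $\omega_r(f)=\sup\{|f(s)-f(t)|\mid s,t\in M,\ \Vert s-t\Vert\le r\}$.
By assumption, $\omega_r(f)\to0$ almost surely as $r\to0$.

(I) Rough sample paths contribute few critical points.
We show that for every $a>0$,
\begin{equation}
\label{ui}
 \lim_{r\to0}\sup_n\E\bigl[N^{(n)}(\R)\,\1(\omega_r(f)>a)\bigr]=0.
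\end{equation}
Apply (\ref{kr2}) with $w=\1(\omega_r>a)$ and $u\ge\max\{u_0,2\}$, so that $(\lambda/2)^k\ge1$.
Its left-hand side is at most $\Pr(\omega_r(f)>a)+\E[b^{(n)}(u)]$.
On the right-hand side, keep only $u\le\lambda\le2u$, and use
\begin{equation}
\label{shift}
 |\omega_r(f_{z,\lambda})-\omega_r(f_{z,0})|\le|\lambda|r.
\end{equation}
Since $\bPhi(2u)\le\bPhi(u)/2$, we obtain
\[
 \frac12\int\Pr\bigl(\omega_r(f_{z,0})>a+2ur\bigr)\mu^{(n)}(\dd z)\le\frac{\Pr(\omega_r(f)>a)}{\bPhi(u)}+\frac{\E[b^{(n)}(u)]}{\bPhi(u)}+2U^{(n)}(u/2).
\]
By (\ref{Ubound}) and (\ref{withQ}), the last two terms tend to zero as $u\to\infty$, uniformly in $n$.
Let first $r\to0$ and then $u\to\infty$.
Because $a$ is arbitrary, (\ref{shift}) shows that $\omega_r(f_{z,\lambda})\to0$ in the measure $\mu^{(n)}\otimes\Pr\otimes\phi(\lambda)\dd\lambda$, uniformly in $n$.

These measures have bounded total mass, and $(|\lambda|+\Vert G_z\Vert)^k$ is uniformly integrable with respect to them.
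Indeed, the integral over $\{k>k_0\}$ is at most $C_1(2/3)^{k_0}$ by (\ref{type}).
On $\{k\le k_0\}$, the second moment is bounded by (\ref{net}).
Now (\ref{kr3}) implies (\ref{ui}).

(II) Convergence of the Betti numbers.
By compactness, $r_n=\max_{t\in M}\dist(t,M^{(n)})\to0$.
For large $n$, the nearest point map $\pi^{(n)}$ is a continuous retraction of $M$ onto $M^{(n)}$.

If $\dist(x,M)<\tau$, any limit point $q$ of $\pi^{(n)}(x)$ is a nearest point of $M$ to $x$, and it satisfies (\ref{normal}) for all $s\in M$.
Hence $M$ also has a continuous nearest point map $\pi$ on this neighborhood.
The maps
\[
 t\mapsto\pi\bigl((1-a)t+a\pi^{(n)}(t)\bigr),\qquad0\le a\le1,
\]
form a homotopy in $M$ from the identity to $\pi^{(n)}$, and move each point by at most $2r_n$.

Any finite family of cycles in $M_u$ is supported on a compact set on which $\min f>u$.
For all large $n$, the homotopy moves these cycles into $M^{(n)}_u$ without leaving $M_u$.
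Therefore
\begin{equation}
\label{upper}
 b_k(M_u)\le\liminf_nb_k(M_u^{(n)}).
\end{equation}
By Fatou's lemma, Lemma \ref{lem:morse} and (\ref{count}), $\sum_kb_k(M_u)$ is integrable.

In the other direction, suppose that $\omega_{r_n}(f)\le a$.
Then $\pi^{(n)}$ maps $M_u$ into $M^{(n)}_{u-a}$, so the inclusion $M^{(n)}_u\subset M^{(n)}_{u-a}$ factors through $M_u$.
The exact sequence of the pair gives
\[
 b_k(M_u)\ge b_k(M^{(n)}_u)-\dim H_{k+1}(M^{(n)}_{u-a},M^{(n)}_u).
\]
Hence, by Lemma \ref{lem:morse},
\begin{equation}
\label{lower}
 \sum_k\bigl(b_k(M^{(n)}_u)-b_k(M_u)\bigr)_+\le N^{(n)}((u-a,u])+N^{(n)}(\R)\,\1(\omega_{r_n}(f)>a).
\end{equation}
By (\ref{count}) and (\ref{ui}), the expectation of the right-hand side tends to zero as $n\to\infty$ and then $a\to0$.
In particular, $b_k(M_u)$ is an almost sure limit along a subsequence, and so is measurable.
Combining (\ref{lower}) with (\ref{upper}) and dominated convergence, we conclude that
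\[
 \E\Bigl[\sum_k|b_k(M^{(n)}_u)-b_k(M_u)|\Bigr]\to0.
\]
Thus $\E[\chi(M^{(n)}_u)]\to\E[\chi(M_u)]$.
Since also $P^{(n)}(u)\uparrow P(u)$, assertion (iii) follows from Theorem \ref{thm:finite}.

(III) The series.
By (\ref{type}), the polynomials in (\ref{kr0}) satisfy $|p^{(n)}(\zeta)|\le C_1e^{6m|\zeta|}$ for complex $\zeta$, and so form a normal family.
Every limit $p$ satisfies $\int_u^\infty p\phi=\E[\chi(M_u)]$ for all $u$.
Hence $p^{(n)}$ converges locally uniformly to an entire function determined by $M$.

With $Z$ standard normal,
\[
 (2\pi)^{-j/2}\LL_j(M^{(n)})=\frac1{j!}\,\E\Bigl[\frac{\dd^jp^{(n)}}{\dd\zeta^j}(Z)\Bigr].
\]
These coefficients converge by dominated convergence.
Cauchy's estimate on a circle of radius $j/(6m)$ bounds them by $C_1(6em/j)^j$ for $j\ge1$.
This proves (i).
Finally, $\int|\He_j|\phi\le\sqrt{j!}$.
Thus the sums (\ref{gkf}) for $M^{(n)}$ have a summable majorant independent of $n$ and $u$, and (\ref{gkf-inf}) follows.
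\qed

\subsection{Proof of Proposition \ref{prop:sharp}}

Let $M$ consist of $n\ge2$ unit vectors with pairwise inner products $q=\cos2\theta$.
It is $\theta$-admissible, and $\E[\chi(M_u)]=n\bPhi(u)$.

(i) For $n=2$, the absolute error is the probability that both values exceed $u$.
This is $\exp\{-(1+o(1))u^2/(2\cos^2\theta)\}$.

(ii) The maximum has the law of $\sqrt q\,Z_0+\sqrt{1-q}\max_{1\le i\le n}Z_i$, with independent standard normal $Z_i$.
Put $L=\sqrt{2\log n}$, so that $u\sim c\sqrt{1-q}\,L$.
By Jensen's inequality, $\E[\exp(\beta\max_{1\le i\le n}Z_i)]\le e^{\beta L}$ for $0\le\beta\le L$.
Since $1<c<1/(1-q)$, for large $n$ we can use this in Chernoff's bound with the parameter $(u-\sqrt{1-q}\,L)/q$.
We get $P(u)\le\exp\{-(u-\sqrt{1-q}\,L)^2/(2q)\}\to0$, and
\[
 \log\frac{n\bPhi(u)}{P(u)}\ge\frac{(1-c(1-q))^2+o(1)}{2q}\,L^2\to\infty.
\]

(iii) Let $a(s)=n^{-2}+\frac12\dist(s,n^{-1}\Z)^2$, and
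\[
 B=\{(s,x)\in[0,1]\times\R^{n^4}\mid\Vert x\Vert\le a(s)\}.
\]
Since $a(s)-s^2/2$ is concave, $B$ has convex tangent cones and satisfies (\ref{federer}) with $\tau=1$.
Also $\ell(B)\le2$.
Let $M$ be the image of $B$ under $y\mapsto(1-\Vert y\Vert^2,2y)/(1+\Vert y\Vert^2)$.
On the ball of radius $2$, this map is bi-Lipschitz and has bounded second derivative, with constants independent of $n$.
Hence $M$ satisfies (\ref{critical}) with a fixed $\theta$.
By the Sudakov--Fernique inequality, $\E[\max_Mf]$ is bounded.

With standard normal $Z_0,Z_1\in\R$ and $Z\in\R^{n^4}$, the excursion set is given by
\[
 2Z_1s+2\langle Z,x\rangle-(u+Z_0)(s^2+\Vert x\Vert^2)>u-Z_0.
\]
Consider the event that $|Z_1|\le1$, $2.1<u-Z_0<2.15$ and $|\Vert Z\Vert/n^2-1|<10^{-3}$.
For large $n$, its probability is bounded below by a positive constant depending on $u$.
On this event, for $s$ below a positive constant $s_0(u)$ and for large $n$, the maximum of the left-hand side over $x$ is within $0.05$ of $2n^2a(s)$.
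The latter equals $2$ when $ns\in\Z$, and $2.25$ when $ns\in\Z+\frac12$.
Thus $M_u$ has at least $s_0(u)n-1$ components.
\qed

\subsection{Proofs of Corollaries \ref{cor:stationary} and \ref{cor:goe}}

In both cases $M$ is a homeomorphic Lipschitz image of $K$.
The continuity of the field and the stated values of $m$ then follow from the Sudakov--Fernique comparison theorem \cite[Section 3.3]{LT91}.

\begin{proof}[Proof of Corollary \ref{cor:stationary}]
Write $X(x)=f(\psi(x))$.
By (\ref{kappa}), $\psi$ is injective and is an isometric immersion on every finite-dimensional affine subspace.
Let $K_n\subset K$ be increasing polytopes with dense union, and put $M^{(n)}=\psi(K_n)$.
The strata of $M^{(n)}$ are totally geodesic, so $A=0$.

We check (\ref{federer}).
Along a segment in $K_n$, let $t(r)=\psi(x+re)$ and $s=t(0)$.
Since $\langle s-t,t'\rangle=\kappa_e'\le0$, the vector $\kappa_e't'$ belongs to $T_t$.
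The vector $y=s-t-\kappa_e't'$ is orthogonal to $t'$, and hence
\[
 \langle y,y'\rangle=-\kappa_e'\langle y,t''\rangle\le-\kappa_e'\sqrt{\lambda_4}\,\Vert y\Vert.
\]
Integration gives $\Vert y\Vert\le\sqrt{\lambda_4}\,(1-\kappa_e(r))=\sqrt{\lambda_4}\,\Vert s-t\Vert^2/2$, as required.

For a stationary field, $\E[\det(\lambda I_j-G)]=\He_j(\lambda)$ (\cite{Adl81}, \cite[Section 11.7]{AT07}).
The expression of $V_j$ as a sum of face volumes times external angles gives $\mu^{(n)}\{k=j\}=(2\pi)^{-j/2}V_j(K_n)$.
Therefore $\LL_j(M^{(n)})=V_j(K_n)$.
These numbers increase with $n$, their limit does not depend on the sequence, and $K_1$ is arbitrary.
Thus $\LL_j(M)=V_j(K)$, and Theorem \ref{thm:infinite} gives all assertions except (\ref{pickands}).

Let $\Psi(\lambda)=\sum_jV_j(K)(\lambda/\sqrt{2\pi})^j$.
Since $\He_j(\lambda)=e^{-\frac12\dd^2/\dd\lambda^2}\lambda^j$,
\[
 p(\lambda)=\sum_{i\ge0}\frac{(-1/2)^i}{i!}\Psi^{(2i)}(\lambda).
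\]
The ratios $q_j=(j+1)V_{j+1}/(\sqrt{2\pi}\,V_j)$, with $0/0=0$, are nonincreasing (\cite{Che76},\cite{McM91}).
They tend to zero for a GC set \cite{Vit01}.
Let $J$ be a random index with probabilities proportional to the terms of $\Psi(\lambda)$.
As $\lambda\to\infty$, $J\to\dim K$ in probability.
Hence, for $i\ge1$,
\[
 \Psi^{(i)}(\lambda)/\Psi(\lambda)=\E[q_J\cdots q_{J+i-1}]\to0,
\]
and this ratio is at most $q_0^i$.
It follows that $p(\lambda)\sim\Psi(\lambda)$, and that $\Psi(u)\le\Psi(\lambda)\le\Psi(u)e^{q_0(\lambda-u)}$ for $\lambda\ge u$.
Therefore $\int_u^\infty p\phi\sim\bPhi(u)\Psi(u)$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:goe}]
We have $h^\top Wh=f(hh^\top)$, where $\HH$ is the space of symmetric Hilbert--Schmidt operators.
The map $h\mapsto hh^\top$ is injective on $K$ and multiplies lengths by $\sqrt2$.
Let $M^{(l)}$ be the image of $D_l\cap S(\ell^2)$.
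Its strata are totally geodesic.

For two points of $D_l\cap S(\ell^2)$, write $h'=qh+\sqrt{1-q^2}\,e$ with $q\ge0$ and a unit vector $e\perp h$.
Then
\[
 h'h'^\top-q^2hh^\top=q\sqrt{1-q^2}\,(he^\top+eh^\top)+(1-q^2)ee^\top.
\]
The first term on the right belongs to the tangent cone at $hh^\top$.
Thus (\ref{critical}) holds with $\cot\theta=1$.

On a stratum of dimension $n-1$, $G$ is a GOE matrix, so $\E[\det(\lambda I_{n-1}-G)]=\bar H_{n-1}(\lambda)$ \cite[Section 4.1]{Kur23}.
Moreover,
\[
 \mu^{(l)}\{k=n-1\}=\pi^{-(n-1)/2}\,\mathrm{vol}(S^{n-1})\,v_n(D_l)=\frac{2\sqrt\pi}{\Gamma(n/2)}\,v_n(D_l).
\]
Hence (\ref{kr0}) is the asserted formula for $D_l$.
These masses are the coefficients of $p^{(l)}$ in the orthogonal basis $\bar H_{n-1}$, so they converge by part (III) of the proof of Theorem \ref{thm:infinite}.
By (\ref{type}), $\mu^{(l)}\{k=j\}\le C_1(Cm/j)^j$, while $\int|\bar H_j|\phi\le(Cj)^{j/2}$ for $j\ge1$.
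We may therefore pass to the limit term by term, and Theorem \ref{thm:infinite} completes the proof.
\end{proof}

\begin{thebibliography}{McM91}

\bibitem[Adl81]{Adl81}
R.~J. Adler, \emph{The geometry of random fields}, Wiley, Chichester, 1981.

\bibitem[AT07]{AT07}
R.~J. Adler and J.~E. Taylor, \emph{Random fields and geometry}, Springer, New York, 2007.

\bibitem[ADD26]{ADD26}
J.-M. Aza\"is, F.~Dalmao, and Y.~De~Castro, \emph{Non-asymptotic tail bounds for the Kostlan--Shub--Smale field: tensor PCA and spherical $k$-spin complexity}, arXiv:2606.17665, 2026.

\bibitem[AW08]{AW08}
J.-M. Aza\"is and M.~Wschebor, \emph{A general expression for the distribution of the maximum of a Gaussian field and the approximation of the tail}, Stochastic Process. Appl. \textbf{118} (2008), 1190--1218.

\bibitem[AW09]{AW09}
J.-M. Aza\"is and M.~Wschebor, \emph{Level sets and extrema of random processes and fields}, Wiley, Hoboken, 2009.

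\bibitem[Che76]{Che76}
S.~Chevet, \emph{Processus Gaussiens et volumes mixtes}, Z. Wahrsch. Verw. Gebiete \textbf{36} (1976), 47--65.

\bibitem[CEH07]{CEH07}
D.~Cohen-Steiner, H.~Edelsbrunner, and J.~Harer, \emph{Stability of persistence diagrams}, Discrete Comput. Geom. \textbf{37} (2007), 103--120.

\bibitem[Fed59]{Fed59}
H.~Federer, \emph{Curvature measures}, Trans. Amer. Math. Soc. \textbf{93} (1959), 418--491.

\bibitem[GV01]{GV01}
F.~Gao and R.~A. Vitale, \emph{Intrinsic volumes of the Brownian motion body}, Discrete Comput. Geom. \textbf{26} (2001), 41--50.

\bibitem[GM88]{GM88}
M.~Goresky and R.~MacPherson, \emph{Stratified Morse theory}, Springer, Berlin, 1988.

\bibitem[Kur23]{Kur23}
S.~Kuriki, \emph{Expected Euler characteristic method for the largest eigenvalue: (skew-)orthogonal polynomial approach}, arXiv:2308.08228, 2023.

\bibitem[KT01]{KT01}
S.~Kuriki and A.~Takemura, \emph{Tail probabilities of the maxima of multilinear forms and their applications}, Ann. Statist. \textbf{29} (2001), 328--371.

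\bibitem[KT08]{KT08}
S.~Kuriki and A.~Takemura, \emph{Euler characteristic heuristic for approximating the distribution of the largest eigenvalue of an orthogonally invariant random matrix}, J. Statist. Plann. Inference \textbf{138} (2008), 3357--3378.

\bibitem[Kwa94]{Kwa94}
S.~Kwapie\'n, \emph{A remark on the median and the expectation of convex functions of Gaussian vectors}, Probability in Banach spaces 9, Birkh\"auser, Boston, 1994, 271--272.

\bibitem[LT91]{LT91}
M.~Ledoux and M.~Talagrand, \emph{Probability in Banach spaces}, Springer, Berlin, 1991.

\bibitem[Lif94]{Lif94}
M.~A. Lifshits, \emph{Tail probabilities of Gaussian suprema and Laplace transform}, Ann. Inst. H. Poincar\'e Probab. Statist. \textbf{30} (1994), 163--179.

\bibitem[McM91]{McM91}
P.~McMullen, \emph{Inequalities between intrinsic volumes}, Monatsh. Math. \textbf{111} (1991), 47--53.

\bibitem[Pit96]{Pit96}
V.~I. Piterbarg, \emph{Asymptotic methods in the theory of Gaussian processes and fields}, American Mathematical Society, Providence, 1996.

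\bibitem[Sud76]{Sud76}
V.~N. Sudakov, \emph{Geometric problems in the theory of infinite-dimensional probability distributions}, Trudy Mat. Inst. Steklov \textbf{141} (1976).

\bibitem[Sun93]{Sun93}
J.~Sun, \emph{Tail probabilities of the maxima of Gaussian random fields}, Ann. Probab. \textbf{21} (1993), 34--71.

\bibitem[TK02]{TK02}
A.~Takemura and S.~Kuriki, \emph{On the equivalence of the tube and Euler characteristic methods for the distribution of the maximum of Gaussian fields over piecewise smooth domains}, Ann. Appl. Probab. \textbf{12} (2002), 768--796.

\bibitem[TA03]{TA03}
J.~E. Taylor and R.~J. Adler, \emph{Euler characteristics for Gaussian fields on manifolds}, Ann. Probab. \textbf{31} (2003), 533--563.

\bibitem[TTA05]{TTA05}
J.~E. Taylor, A.~Takemura, and R.~J. Adler, \emph{Validity of the expected Euler characteristic heuristic}, Ann. Probab. \textbf{33} (2005), 1362--1396.

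\bibitem[TV13]{TV13}
J.~E. Taylor and S.~Vadlamani, \emph{Random fields and the geometry of Wiener space}, Ann. Probab. \textbf{41} (2013), 2724--2754.

\bibitem[Tsi85]{Tsi85}
B.~S. Tsirelson, \emph{A geometric approach to maximum likelihood estimation for infinite-dimensional Gaussian location. II}, Theory Probab. Appl. \textbf{30} (1985), 820--828.

\bibitem[Vit01]{Vit01}
R.~A. Vitale, \emph{Intrinsic volumes and Gaussian processes}, Adv. in Appl. Probab. \textbf{33} (2001), 354--364.

\end{thebibliography}

\end{document}
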